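# Exact Knot Insertion for Minimally Supported B-Splines on Lie Groups: Rigidity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

B-splines on Lie groups are a standard representation of continuous-time trajectories. In a vector space, knots can be inserted into a B-spline without changing the curve, which is the basis of adaptive and multiresolution methods. We determine when this is possible on a Lie group or a manifold. We consider all constructions in which a segment depends smoothly on time and on $k$ nearby control points, and which agree to first order with the B-spline of order $k$ with uniform knots of multiplicity $m$.

The range $k\ge 2m+1$ includes the usual B-splines ($m=1$) of order at least three. In this range we prove that exact halving of the knot spacing forces the curves to be polynomial splines in the charts of a flat affine structure. Consequently no such construction is refinable on $SO(3)$, and no left-equivariant one is refinable on $SE(3)$. A bi-equivariant refinable construction exists on a connected Lie group exactly when its bracket is the commutator of an associative product. On $SO(3)$, the best achievable order of the refinement error is cubic in the spread of the control points. The threshold is sharp: for $k\le 2m$, exact refinement is possible on every manifold.

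## 1. Introduction

Calibration, odometry and motion planning often represent a trajectory as a B-spline with values in a Lie group, usually in the cumulative form of Kim, Kim and Shin [12]. This form retains the locality and smoothness of Euclidean B-splines. Sommer et al. [19] showed that its time derivatives can also be computed with a number of matrix operations linear in the order $k$. This raises the question of how much of the remaining B-spline calculus carries over to groups.

A central part of that calculus is *knot insertion* [3]. A Euclidean spline is also a spline on any finer knot sequence, and its new control points are given by a local rule. An estimator can therefore add resolution without disturbing its current solution, and the spline spaces at different resolutions are nested. On curved spaces, practical knot insertion is approximate [16]. One could hope that a better generalization of B-splines would make it exact.

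In this paper we decide the question for all constructions with the support and the linearization of a B-spline. We call them *spline schemes*. In a scheme of type $(k,m)$, each segment is a smooth function of time and of $k$ nearby control points, and $m$ new control points enter at each uniform knot. A scheme is *refinable* if the knot spacing can be halved without changing the curve. We assume no particular formula, no metric, and not even continuity at the knots. Our contributions are:

- **Rigidity.** For $k\ge 2m+1$, every refinable scheme produces ordinary polynomial splines in the charts of a flat affine structure (Theorem 5.7). For $m=1$ and $k\ge3$, refinable schemes correspond one-to-one to affine structures.
- **A sharp threshold.** For $k\le 2m$, refinable schemes exist on every manifold (Theorem 5.8). On $SO(3)$, a refinable scheme with $C^s$ curves needs $s+1$ control points per knot, whereas one suffices in $\mathbb R^d$.
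- **The size of the error.** For $k\ge2m+1$ and control points of spread $\varepsilon$, the best order of the refinement error on $SO(3)$ is $\varepsilon^3$. For cumulative B-splines with $k\ge3$ it is $\varepsilon^2$ on every non-commutative connected group.
- **A classification for Lie groups.** For $k\ge 2m+1$, we characterize the connected groups that have left-equivariant or bi-equivariant refinable schemes. For $m=1$ and $k\ge 3$, bi-equivariant refinement requires exactly one extra scalar per control point for rotations and two for rigid motions. With these numbers, quaternion and dual quaternion B-splines are the only solutions.

The support condition is a real hypothesis. We make no claim about constructions in which a segment of order $k$ depends on more than $k$ control points.

## 2. Related Work

We review splines on curved spaces, their refinement, and the affine geometry that enters our answer.

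**Splines on Lie groups and manifolds.** Besides the cumulative form [12, 19], there are constructions by repeated geodesic interpolation [18] and by weighted means [5]. Rational motions [10] and dual quaternion blending [11] form linear combinations in an algebra and then normalize. Applications to state estimation are surveyed in [20]. Hierarchical bases [1] and adaptive knots [6, 13] have been used to match the resolution of a trajectory to the motion.

**Refinement.** Compactly supported refinable splines in the linear setting were characterized by Lawton, Lee and Shen [14]. On manifolds, Mancinelli et al. [16] note that their point insertion need not preserve the curve. Nonlinear subdivision [21] defines curves as limits of refinement, so these curves are refinable by construction. Section 6.4 shows what they lose in exchange.

The closest work in spirit is that of Duchamp, Xie and Yu [7]. They attach a connection to single base point subdivision rules, and show that high-order proximity conditions for these rules force its curvature to vanish. We borrow the idea of reading a connection off a scheme. Our obstruction has a different source, and it applies to all schemes from the quadratic case on. We are not aware of an earlier impossibility theorem for knot insertion with values in a manifold.

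**Affine structures.** Gu, He and Qin [8] showed that splines over a surface *domain* require an affine atlas, whereas our question concerns the *target*. The description of invariant affine structures by left-symmetric and associative algebras is classical [4, 9, 17]. What is new here is that knot insertion produces such a structure.

## 3. Geometric Foundations

### 3.1. Notation

Throughout, $M$ is a smooth manifold of dimension $d\ge1$. We write $\mathcal L$ for a connected Lie group, $\mathcal A$ for its Lie algebra, and $\operatorname{Exp}$, $\operatorname{Log}$ for the group exponential and its local inverse. The space of real polynomials of degree at most $j$ is $P_j$. A superscript $(s)$ always denotes an $s$-th time derivative. The *$s$-jet* of a curve at a given time consists of its value and its first $s$ derivatives.

### 3.2. Affine structures

In a chart, an affine connection $\nabla$ is given by bilinear maps $\Gamma_x$. Under a change of chart $\psi$ they transform as

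$$
\tilde\Gamma_{\psi(x)}(D\psi\,v,D\psi\,w)=D\psi\,\Gamma_x(v,w)-D^2\psi(v,w). \tag{1}
$$

The torsion vanishes at $0$ if $\Gamma_0=0$, and the curvature vanishes at $0$ if $\Gamma_x=O(|x|^2)$. We write $\exp_p$ and $\log_p$ for the exponential map of $\nabla$ and its local inverse.

An *affine structure* is a connection with zero torsion and zero curvature. Equivalently, $M$ is covered by *affine charts*, in which $\Gamma\equiv0$. Their transition maps are locally affine.

A compact connected manifold with finite fundamental group has no affine structure. Otherwise the affine charts would continue to a local diffeomorphism from its compact universal cover to $\mathbb R^d$, whose image would be both open and compact. This applies to $SO(3)$ and to the spheres of dimension at least two.

## 4. B-Spline Foundations

### 4.1. Basics

Fix an order $k\ge2$ and a multiplicity $1\le m\le k-1$, and put

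$$
n=k-1,\qquad r=n-m.
$$

Place a knot of multiplicity $m$ at every integer. Let $b_0,\dots,b_n$ be the restrictions to $[0,1]$ of the B-splines that do not vanish there. The linear spline with control points $c_j\in\mathbb R^d$ is

$$
x(i+u)=\sum_{j=0}^n b_j(u)\,c_{mi+j},\qquad i\in\mathbb Z,\quad u\in[0,1]. \tag{2}
$$

We use the following standard facts [2].

- **(B1)** The $b_j$ are a basis of $P_n$ and sum to $1$.
- **(B2)** On any run of consecutive segments, (2) is a bijection from control points to $C^r$ piecewise polynomials of degree at most $n$.
- **(B3)** The first $m$ of the $b_j$ span $(1-u)^{r+1}P_{m-1}$, and the last $m$ span $u^{r+1}P_{m-1}$. The $r$-jet of a segment at $0$ is an invertible function of $c_0,\dots,c_r$. Its $r$-jet at $1$ is the same function of $c_m,\dots,c_n$.
- **(B4)** The curve $x(t/2)$ is again a linear spline, and its control points are convex combinations of the $c_j$.

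### 4.2. Spline schemes

**Definition 4.1.** A *scheme of type $(k,m)$* on $M$ is a map $F:[0,1]\times U\to M$, where $U$ is a neighborhood of the diagonal in $M^k$, with the following properties.

- **(S1)** In charts, the derivatives $\partial_u^s\partial_c^\alpha F$ exist and are continuous for $s\le k$ and all $\alpha$.
- **(S2)** $F(u;p,\dots,p)=p$, and the differential in the control points at $(p,\dots,p)$ is $(v_j)\mapsto\sum_j b_j(u)v_j$.

The curves $F(\cdot\,;c)$ are called *segments*. The *spline* $X_c$ with control points $(c_j)_{j\in\mathbb Z}$ has the segment $F(\cdot\,;c_{mi},\dots,c_{mi+n})$ on $[i,i+1]$.

We identify schemes that agree near the diagonal. A scheme is *equivariant* under a diffeomorphism $\psi$ if $F(u;\psi c)=\psi F(u;c)$ near the diagonal. On a Lie group, left-equivariance means independence of the world frame. Bi-equivariance also includes independence of the body frame.

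The main example is the cumulative B-spline, of type $(k,1)$:

$$
F(u;c)=c_0\prod_{j=1}^{n}\operatorname{Exp}\big(\lambda_j(u)\,d_j\big),\qquad
d_j=\operatorname{Log}(c_{j-1}^{-1}c_j),\qquad \lambda_j=\sum_{l\ge j}b_l. \tag{3}
$$

The geodesic de Boor algorithm, weighted means, and projections from an ambient space also give schemes.

### 4.3. Refinement

Fix $p\in M$, a chart centered at $p$, and a sufficiently small $\rho>0$. Write $|c|=\sup_j|c_j|$. Splines are compared segment by segment, so they need not be continuous.

**Definition 4.2.** The *refinement error* at $p$ is

$$
\delta_p(\varepsilon)=\sup_{|c|\le\varepsilon}\ \inf_{|c'|\le\rho}\ \sup_t\,\big|X_c(t/2)-X_{c'}(t)\big|. \tag{4}
$$

The scheme is *refinable to order $N$ at $p$* if $\liminf_{\varepsilon\to0}\delta_p(\varepsilon)/\varepsilon^N=0$. It is *refinable* if, for every $p$ and every small $\rho$, each sufficiently small $c$ has a $c'$ with $|c'|\le\rho$ and $X_c(t/2)=X_{c'}(t)$ for all $t$.

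These notions do not depend on the chart or on the small radius $\rho$ (Appendix A.1). The new control points may be found by any method, local or not. By (S2) and (B4), every scheme has $\delta_p(\varepsilon)=O(\varepsilon^2)$.

## 5. Knot Insertion on Manifolds

We first describe the segments of a scheme by a differential equation. Refinability makes this equation homogeneous in time. The limited support then shows that its leading nonlinear term can always be removed by a change of chart.

### 5.1. The differential equation of a scheme

Work in a chart centered at $p$, and write $n$-jets as $J=(x,x^{(1)},\dots,x^{(n)})$. The entry $x^{(s)}$ has *weight* $s$, and the weight of a monomial is the sum of the weights of its factors. Let $\sigma$ multiply each entry of weight $s$ by $2^{-s}$. Jets of the form $(x,0,\dots,0)$ are called *constant*.

By (S2), (B1) and the inverse function theorem, the jet of a segment at time $u$ is a system of local coordinates for its control points, uniformly in $u$. Hence the segments near $p$ solve an equation

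$$
X^{(k)}(u)=f\big(u;X(u),\dots,X^{(n)}(u)\big), \tag{5}
$$

and every small jet occurs at every time. The function $f$ is smooth in $J$, with derivatives continuous in $u$. Since $b_j^{(k)}=0$, both $f$ and its first derivatives in $J$ vanish at constant jets.

Next consider two consecutive segments. Let $J$ be the jet of the left one at their common knot. Split the jump of the jet at that knot into

$$
\Delta=(\Delta_0,\dots,\Delta_r)\qquad\text{and}\qquad K=(K_{r+1},\dots,K_n),
$$

where each index is the weight of the entry. By (B2), $(J,K)$ are local coordinates for the $k+m$ control points. Thus $\Delta=\Delta(J,K)$ is a smooth function, which vanishes identically exactly when the splines near $p$ are $C^r$.

**Definition 5.1.** For $k\ge3$, the *connection $\nabla^F$ of the scheme* is given by

$$
\Gamma_x(v,w)=-\frac1k\,\frac{\partial^2f}{\partial x^{(1)}\,\partial x^{(n)}}(0;x,0,\dots,0)(v,w). \tag{6}
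$$

To check the transformation law, note that for a change of chart $\psi$,

$$
(\psi\circ X)^{(k)}=D\psi\,X^{(k)}+k\,D^2\psi(X^{(1)},X^{(n)})+\text{terms of derivative order}<n. \tag{7}
$$

At fixed $x$, the function $f$ vanishes to second order in the other jet entries. Comparing quadratic terms in (7) therefore gives (1). In particular, every diffeomorphism under which $F$ is equivariant preserves $\nabla^F$.

### 5.2. Homogeneity

**Lemma 5.2.** *Let the scheme be refinable to order $N$ at $p$. Up to errors $O(|(J,K)|^{N+1})$, uniformly in $u$,*

$$
f\big(\tfrac{u+e}{2};J\big)=2^kf(u;\sigma J)\qquad(e=0,1), \tag{8}
$$

$$
\Delta(\sigma J,\sigma K)=\sigma\Delta(J,K),\qquad \Delta(J,0)=0. \tag{9}
$$

*If the scheme is refinable, these identities hold exactly near $0$.*

Identity (8) says that each half of a segment is a segment. The identities (9) say that adjacent halves fit together, at an old knot and at a new knot respectively. We give the proof in Appendix A.1.

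**Lemma 5.3.** *Let the scheme be refinable to order $N$ at $p$. Then:*

1. *The Taylor polynomial of $f(u;\cdot)$ of degree $N$ at $0$ is independent of $u$, and all its monomials have weight $k$.*
2. *$\Delta(J,K)=O(|(J,K)|^{N+1})$.*

*Proof.* Let $a(u)$ be the coefficient of a monomial of weight $w$ and degree at most $N$. By (8),

$$
a\big(\tfrac{u+e}{2}\big)=2^{k-w}a(u).
$$

Taking the supremum over $u$ and $e$ gives $\|a\|_\infty=2^{k-w}\|a\|_\infty$, so $a=0$ unless $w=k$. If $w=k$, then $a(u)=a(2^{-j}u)\to a(0)$.

By the first identity in (9), the Taylor polynomial of $\Delta_s$ of degree $N$ contains only monomials of weight $s\le r$. Every entry of $K$ has weight greater than $r$, so this polynomial does not involve $K$. By the second identity it is zero. ∎

### 5.3. Locality

In this subsection $k\ge2m+1$, that is, $n\ge2m$. Then the space of test polynomials

$$
Q_m=u^m(1-u)^mP_{n-2m}
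$$

is nonzero. For $q\in Q_m$ and $y\in C^k[0,1]$, integration by parts gives

$$
\int_0^1y^{(k)}q\,du=\sum_{s=m}^{n}(-1)^s\Big[y^{(n-s)}q^{(s)}\Big]_0^1. \tag{10}
$$

The right side involves only the $r$-jets of $y$ at the two ends.

A homogeneous polynomial $a(\xi_1,\dots,\xi_N)=\sum_\alpha a_\alpha\xi^\alpha$ acts on $x_1,\dots,x_N\in P_n$ by

$$
a[x_1,\dots,x_N]=\sum_\alpha a_\alpha\,x_1^{(\alpha_1)}\cdots x_N^{(\alpha_N)}.
$$

Suppose that $a$ has degree $k$ and contains no pure power $\xi_i^k$ (these act as zero). We call $a$ *$m$-admissible* if, for all $i\ne j$ and all $q\in Q_m$,

$$
\int_0^1a[x_1,\dots,x_N]\,q\,du=0\quad\text{whenever}\quad(1-u)^{r+1}\mid x_i\ \text{ and }\ u^{r+1}\mid x_j. \tag{11}
$$

One example is $\tau=(\xi_1+\dots+\xi_N)^k-\sum_i\xi_i^k$. It acts as $(x_1\cdots x_N)^{(k)}$, so it is admissible by (10). The algebraic core of the paper is that there are no others.

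**Proposition 5.4.** *For $n\ge2m$ and $N\ge2$, every $m$-admissible polynomial is a multiple of $\tau$.*

The proof is in Appendix A.2.

**Lemma 5.5.** *Let $k\ge2m+1$ and $N\ge2$, and let the scheme be refinable to order $N$ at $p$. Suppose that $f=g+O(|J|^{N+1})$, with $g$ homogeneous of degree $N$ in $J$. Then there is a homogeneous polynomial map $\varphi:\mathbb R^d\to\mathbb R^d$ of degree $N$ such that*

$$
g(x,x^{(1)},\dots,x^{(n)})=(\varphi\circ x)^{(k)}\qquad\text{for all }x\in P_n\otimes\mathbb R^d. \tag{12}
$$

*In the chart $y=x-\varphi(x)$, the function in (5) is $O(|J|^{N+1})$.*

*Proof.* By Lemma 5.3(1), $g$ has constant coefficients and weight $k$. Let $X$ be the segment with control points $c_0,\dots,c_n$, and let $x=\sum_jb_jc_j$. For $q\in Q_m$,

$$
\int_0^1X^{(k)}q\,du=\int_0^1g(x,\dots,x^{(n)})\,q\,du+O(|c|^{N+1}). \tag{13}
$$

Extend the sequence $c$ by zeros. By Lemma 5.3(2), the $r$-jet of $X$ at $1$ agrees with that of the next segment up to $O(|c|^{N+1})$. To this accuracy it depends only on $c_m,\dots,c_n$. Likewise the $r$-jet at $0$ depends only on $c_0,\dots,c_r$.

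By (10), the integral on the right of (13) is therefore a polynomial in $c_m,\dots,c_n$ plus a polynomial in $c_0,\dots,c_r$. None of its monomials involves both one of the first $m$ and one of the last $m$ control points.

Let $\hat g$ be the symmetric $N$-linear form of $g$, and fix $v_1,\dots,v_N\in\mathbb R^d$. By (B3) and the preceding paragraph, every component of the operator

$$
(x_1,\dots,x_N)\mapsto\hat g(x_1v_1,\dots,x_Nv_N)
$$

is $m$-admissible. By Proposition 5.4, this operator equals $\Phi(v_1,\dots,v_N)\,(x_1\cdots x_N)^{(k)}$. Since $\tau$ is symmetric and acts nontrivially, $\Phi$ is multilinear and symmetric. Then $\varphi(v)=\Phi(v,\dots,v)$ satisfies (12).

Finally, along a segment we have

$$
(\varphi\circ X)^{(k)}=g+D\varphi(X)X^{(k)}=g+O(|J|^{N+1}).
$$

Hence $(X-\varphi\circ X)^{(k)}=O(|J|^{N+1})$. ∎

### 5.4. Rigidity

Torsion and curvature give lower bounds on the refinement error.

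**Theorem 5.6.** *Let $F$ be a scheme of type $(k,m)$ with $k\ge2m+1$, and let $p\in M$.*

1. *If $\nabla^F$ has nonzero torsion at $p$, then $\delta_p(\varepsilon)\ge C\varepsilon^2$ for some $C>0$ and all small $\varepsilon$.*
2. *If $\nabla^F$ has nonzero curvature at $p$, then $\delta_p(\varepsilon)\ge C\varepsilon^3$ for some $C>0$ and all small $\varepsilon$.*

*Proof.* Suppose that the scheme is refinable to order $2$ at $p$. Since $f=O(|J|^2)$, Lemma 5.5 gives a chart in which $f=O(|J|^3)$. In that chart $\Gamma_0=0$, so the torsion vanishes at $p$.

If the scheme is refinable to order $3$, a second application gives a chart in which $f=O(|J|^4)$. Then $\Gamma_x=O(|x|^2)$, so the curvature vanishes at $p$. ∎

We can now prove the main result.

**Theorem 5.7.** *Let $k\ge2m+1$, and let $F$ be a refinable scheme of type $(k,m)$ on $M$. Then $\nabla^F$ is an affine structure. In its affine charts, every spline with control points sufficiently close to a given point is a $C^r$ piecewise polynomial of degree at most $n$. If $m=1$, then in these charts*

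$$
F(u;c)=\sum_{j=0}^nb_j(u)\,c_j \tag{14}
$$

*near the diagonal.*

*Conversely, for every type and every affine structure, (14) defines a refinable scheme. It is equivariant under all diffeomorphisms that preserve the structure.*

*Proof.* By Theorem 5.6, the torsion and curvature of $\nabla^F$ vanish everywhere. Take an affine chart centered at any point.

Suppose that $f$ has a nonzero Taylor term at $0$, and let $N\ge2$ be the lowest degree of such a term. By Lemma 5.5, that term has the form (12) with $\varphi\ne0$. Then (6) and (7) give

$$
\Gamma_x=-D^2\varphi(x)+O(|x|^{N-1}).
$$

As $D^2\varphi$ is nonzero and homogeneous of degree $N-2$, this contradicts $\Gamma\equiv0$.

Translates of an affine chart are affine, so $f$ vanishes to infinite order at every constant jet, uniformly in $u$. By Lemma 5.3(2), $\Delta$ vanishes to infinite order wherever $J$ is constant and $K=0$.

Now iterate the exact identities (8) and (9). For each $t\in[0,1]$ there are $u_j\in[0,1]$ such that, for all $j$,

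$$
f(t;J)=2^{jk}f(u_j;\sigma^jJ),\qquad \Delta_s(J,K)=2^{js}\Delta_s(\sigma^jJ,\sigma^jK).
$$

The point $(\sigma^jJ,\sigma^jK)$ lies within $O(2^{-j})$ of $((x,0,\dots,0),0)$. Both right sides therefore tend to zero. Thus $f=0$ and $\Delta=0$ near $0$, and the splines are $C^r$ piecewise polynomials.

Let $m=1$, and let $\tilde c_j$ be the coefficients of $X_c$ in the representation (2). The coefficient $\tilde c_j$ is determined by the segment with control points $c_{j-n},\dots,c_j$. It is also determined by the segment with control points $c_j,\dots,c_{j+n}$. Hence it depends only on $c_j$. Constant control points show that $\tilde c_j=c_j$, which is (14).

For the converse, (14) is independent of the affine chart by (B1). It can be written intrinsically as $\exp_{c_0}\big(\sum_jb_j\log_{c_0}c_j\big)$, which shows equivariance. It is refinable by (B4). ∎

The scheme (14) has $f=0$ in affine charts, so its connection is the given one. For $m=1$ and $k\ge3$, the map $F\mapsto\nabla^F$ is therefore a bijection from refinable schemes to affine structures.

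### 5.5. The threshold

When $k\le2m$, the two ends of a segment can be controlled independently. A Hermite-type construction then removes the obstruction.

**Theorem 5.8.** *Let $k\le2m$, and let $\nabla$ be any connection on $M$. There is a refinable scheme of type $(k,m)$ whose splines are $C^r$ and which is equivariant under every diffeomorphism that preserves $\nabla$.*

*Proof.* As segments we take the solutions on $[0,1]$ of

$$
\Big(\frac{\nabla}{du}\Big)^{n}\dot X=0 \tag{15}
$$

that are close to constant curves. They are smoothly parametrized by their $n$-jets at $0$. The linearization of (15) at a constant curve is $x^{(k)}=0$.

For $e=0,1$, let $T_e$ be the Taylor polynomial of degree $n$ of $\log_{X(e)}X(u)$ at $u=e$. Let $\beta_j(T)$ be the coefficient of $b_j$ in $T$. Assign to $X$ the control points

$$
c_j=\begin{cases}\exp_{X(0)}\beta_j(T_0),&j<m,\\[2pt] \exp_{X(1)}\beta_j(T_1),&j\ge m.\end{cases}
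$$

This assignment maps the constant curves diffeomorphically onto the diagonal, and its differential there is the B-spline coefficient map. It therefore has a smooth inverse $F$ near the diagonal, which satisfies (S1) and (S2). The construction uses only $\nabla$, so it is equivariant.

The condition $k\le2m$ means $r<m$. By (B3), the points $c_0,\dots,c_r$ are a locally invertible function of the $r$-jet of $X$ at $0$. The points $c_m,\dots,c_n$ are the same function of its $r$-jet at $1$. Hence the splines near a point are exactly the $C^r$ concatenations of small solutions of (15). This class is preserved by $X(t)\mapsto X(t/2)$. ∎

On a Lie group, take the connection for which left-invariant fields are parallel. The scheme is then bi-equivariant, and (15) says that the body velocity is a polynomial of degree at most $k-2$ on each segment.

**Corollary 5.9.** *Let $M$ be compact and connected with finite fundamental group, for example $SO(3)$ or $S^2$.*

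1. *A refinable scheme of type $(k,m)$ exists if and only if $k\le2m$.*
2. *The least $m$ for which some refinable scheme has $C^s$ splines is $s+1$.*
3. *If $k\ge2m+1$, every scheme has a point $p$ with $\delta_p(\varepsilon)\ge C\varepsilon^3$ for some $C>0$ and all small $\varepsilon$. Some scheme has $\delta_p(\varepsilon)=O(\varepsilon^3)$ at every point.*

*Proof.* Since $M$ has no affine structure, (1) follows from Theorems 5.7 and 5.8, and the lower bound in (3) follows from Theorem 5.6.

If the splines of a scheme are $C^s$, so are their linearizations, and thus $s+1\le k-m$. Refinability gives $k-m\le m$. The type $(2s+2,s+1)$ attains equality, which proves (2).

For the upper bound in (3), choose a torsion-free connection and define $F$ as the weighted mean

$$
\sum_jb_j(u)\log_{F(u;c)}c_j=0.
$$

This is a scheme by the implicit function theorem. In normal coordinates at $p$ we have $\log_xy=y-x+O(\varepsilon^3)$ for $|x|,|y|\le\varepsilon$. Hence $F=\sum_jb_jc_j+O(\varepsilon^3)$, and (B4) gives the claim. ∎

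## 6. Applications

We now apply these results to the groups and constructions used for trajectories.

### 6.1. Classification for Lie groups

A bilinear product on $\mathcal A$ is *compatible* if $vw-wv=[v,w]$. It is *left-symmetric* if $(vw)z-v(wz)$ is symmetric in $v$ and $w$.

**Theorem 6.1.** *Let $\mathcal L$ be a connected Lie group, and let $k\ge2m+1$.*

1. *A left-equivariant refinable scheme of type $(k,m)$ exists if and only if $\mathcal A$ has a compatible left-symmetric product.*
2. *A bi-equivariant one exists if and only if $\mathcal A$ has a compatible associative product.*

*For $m=1$, the schemes correspond one-to-one to the products. If no such product exists, every scheme with the corresponding equivariance has $\delta_p(\varepsilon)\ge C\varepsilon^3$ at every point, for some $C>0$ and all small $\varepsilon$.*

*Proof.* By Theorems 5.6 and 5.7, it suffices to describe the invariant affine structures. We recall the classical argument [4, 17].

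Left-invariant connections correspond to products $vw=\nabla_vw$. Let $L_v$ and $R_v$ denote left and right multiplication by $v$. Zero torsion is compatibility. Zero curvature is the identity $[L_v,L_w]=L_{[v,w]}$, which is then left-symmetry.

Right-invariance means that each $\operatorname{ad}_v=L_v-R_v$ is a derivation, that is, $[L_v-R_v,L_w]=L_{[v,w]}$. Given zero curvature, this is $[R_v,L_w]=0$, which is associativity. ∎

Helmstetter [9] proved that a nonzero finite-dimensional real Lie algebra with $[\mathcal A,\mathcal A]=\mathcal A$ has no compatible left-symmetric product. For $k\ge2m+1$, there is therefore no left-equivariant refinable scheme on $SE(3)$ or on any semisimple group.

### 6.2. Cumulative B-splines

The cumulative form misses the cubic order of Corollary 5.9.

**Theorem 6.2.** *Let $k\ge3$. If the connected group $\mathcal L$ is commutative, the cumulative B-spline (3) is refinable. Otherwise its refinement error has exact order $\varepsilon^2$ at every point.*

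*Proof.* In the commutative case, (3) is the linear spline in exponential coordinates. In general, left-equivariance lets us take $p=c_0$ to be the identity. The Baker–Campbell–Hausdorff formula gives

$$
\operatorname{Log}F=\sum_j\lambda_jd_j+\frac12\sum_{j<l}\lambda_j\lambda_l\,[d_j,d_l]+O\big(\max_j|d_j|^3\big).
$$

Suppose that the scheme is refinable to order $2$. By Lemma 5.5, there is a homogeneous quadratic map $\varphi$ such that

$$
\frac12\sum_{j<l}(\lambda_j\lambda_l)^{(k)}[d_j,d_l]=\Big(\varphi\big(\textstyle\sum_j\lambda_jd_j\big)\Big)^{(k)}.
$$

The coefficient of $u^n$ in $\lambda_j$ is $\eta_j=\pm\binom{n-1}{j-1}/n!$, which is nonzero. Comparing the coefficients of $u^{2n-k}$ gives

$$
\frac12\sum_{j<l}\eta_j\eta_l\,[d_j,d_l]=\varphi\Big(\sum_j\eta_jd_j\Big).
$$

Taking only $d_1$ nonzero shows that $\varphi=0$. Taking only $d_1$ and $d_2$ nonzero then shows that $[d_1,d_2]=0$, so $\mathcal L$ is commutative. The upper bound $O(\varepsilon^2)$ holds for every scheme. ∎

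### 6.3. Rotations and rigid motions with weights

As with rational splines, one may attach $w$ scalar weights to each control point and work on $\mathcal L\times\mathbb R^w$.

Let $\mathbb H$ be the quaternions and let $\mathbb D=\mathbb H\oplus\theta\mathbb H$, with $\theta$ central and $\theta^2=0$, be the dual quaternions. Their groups of invertible elements satisfy

$$
\mathbb H^\times/\{\pm1\}\cong SO(3)\times\mathbb R,\qquad \mathbb D^\times/\{\pm1\}\cong SE(3)\times\mathbb R^2. \tag{16}
$$

Linear B-splines in these algebras are refinable and bi-equivariant, and the resulting motions are well known [10, 11]. The next theorem shows that they are forced.

**Theorem 6.3.** *Let $m=1$ and $k\ge3$. The least $w$ for which $\mathcal L\times\mathbb R^w$ has a bi-equivariant refinable scheme is $1$ for $\mathcal L=SO(3)$ and $2$ for $\mathcal L=SE(3)$. For these values, the scheme is the linear B-spline in $\mathbb H$ or $\mathbb D$ respectively, up to an automorphism of the Lie algebra.*

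The proof is in Appendix A.3.

If only left-equivariance is required, one weight suffices for $SE(3)$. Use the split representation, with a linear B-spline in $\mathbb H$ for the rotation and one in $\mathbb R^3$ for the position. A change of world frame acts affinely on $\mathbb H\times\mathbb R^3$. Table 1 summarizes the results.

| Group | Left-equivariant | Bi-equivariant |
|---|---|---|
| $\mathbb R^d$, $GL^+(d)$ | yes | yes |
| $SO(3)$ | no | no |
| $SO(3)\times\mathbb R$ | yes | yes |
| $SE(3)$ | no | no |
| $SE(3)\times\mathbb R$ | yes | no |
| $SE(3)\times\mathbb R^2$ | yes | yes |

*Table 1. Existence of refinable schemes of type $(k,1)$ for $k\ge3$.*

### 6.4. Subdivision

Limit curves of subdivision rules are refinable, so on $SO(3)$ they cannot have the regularity between knots that splines have.

**Corollary 6.4.** *Let $k\ge3$, and let $M$ have no affine structure. Consider a stationary subdivision rule on $M$ that is smooth and convergent near constant data and reproduces constants. Assume that it has the stencils and the linearization of B-spline subdivision of order $k$. Then the map $F$ from $k$ control points to the limit curve on $[0,1]$ violates (S1).*

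*Proof.* We have $F(\frac{u+e}2;c)=F(u;S_ec)$, where $S_0$ and $S_1$ produce the two refined windows of control points. Assume (S1), differentiate this identity at constant data, and iterate it.

For a perturbation $v$ and a time $t$, the refined windows converge to the constant window with value $\sum_jb_j(t)v_j$. The differential of $F$ is bounded in $u$ and reproduces constants, so (S2) follows. Then $F$ is a refinable scheme of type $(k,1)$, contradicting Theorem 5.7. ∎

## 7. Conclusions

We determined when a spline scheme with the support and linearization of a B-spline can be refined exactly. For $k\le2m$ this is possible on every manifold. For $k\ge2m+1$ it is possible only for polynomial splines in an affine structure.

Within this class, a rotation spline of order at least three therefore cannot combine one control rotation per knot with exact refinement. One can accept a refinement error of cubic order, use $s+1$ control rotations per knot for $C^s$ curves, or add one weight and use quaternion splines. Whether segments that depend on more than $k$ control points can avoid this choice on $SO(3)$ remains open.

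## Appendix

### A.1. Proof of Lemma 5.2 (refinement identities)

Let $\mathcal E=C^k([0,1];\mathbb R^d)^2$. Let $Y(c)\in\mathcal E$ be the pair of consecutive segments with control points $c=(c_0,\dots,c_{n+m})$. By (S1) the map $Y$ is smooth, and by (B2) its differential at $0$ is injective.

Choose a linear left inverse $\Lambda$ of $DY(0)$ built from finitely many point evaluations. Then $\Lambda Y$ is a bi-Lipschitz diffeomorphism near $0$. We take $\rho$ so small that the ball of radius $\rho$ lies in this neighborhood.

It follows that a spline with $|c'|\le\rho$ that stays within $O(\varepsilon)$ of $p$ has $|c'|=O(\varepsilon)$. Only such $c'$ matter in (4). Hence the choice of $\rho$ is irrelevant for small $\varepsilon$, and a change of chart alters $\varepsilon$ and $\delta_p$ only by bounded factors.

Cut $Y(c)$ into four halves and rescale each to $[0,1]$. Let $H(c)\in\mathcal E$ be one of the three pairs of adjacent halves. Define smooth maps $S$ and $E$ near $0$ by

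$$
\Lambda Y(S(c))=\Lambda H(c),\qquad E(c)=H(c)-Y(S(c)).
$$

If $\|H(c)-Y(c')\|_\infty\le\eta$ for some $|c'|\le\rho$, then $|c'-S(c)|=O(\eta)$, and so $\|E(c)\|_\infty=O(\eta)$. Extending $c$ by zeros in (4), we obtain

$$
\sup_{|c|\le\varepsilon}\|E(c)\|_\infty\le C\,\delta_p(\varepsilon).
$$

If $E$ had a nonzero Taylor term of degree at most $N$, the left side would be at least a positive multiple of $\varepsilon^N$ for all small $\varepsilon$. This contradicts the hypothesis. Taylor's theorem in $\mathcal E$ therefore gives

$$
\|E(c)\|_{C^k}=O(|c|^{N+1}).
$$

In the refinable case, $E=0$ near $0$.

Thus $H(c)$ satisfies both (5) and the jump relation $\Delta=\Delta(J,K)$ up to $O(|c|^{N+1})$, and exactly in the refinable case. We read off the three identities.

- Let $X$ be a segment with jet $J$ at time $\frac{u+e}2$. Its half $X(\frac{\cdot+e}2)$ has jet $\sigma J$ at time $u$, and $k$-th derivative $2^{-k}f(\frac{u+e}2;J)$. This gives (8).
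- The middle pair of halves has jet $\sigma J$ and jumps $(\sigma\Delta,\sigma K)$. This gives the first identity in (9).
- The first pair of halves has no jumps, and its jet at the joint is an arbitrary small jet. This gives the second identity in (9).

In each case $c$ can be chosen with $|c|=O(|(J,K)|)$. ∎

### A.2. Proof of Proposition 5.4 (admissible operators)

**Step 1: Reduction to $m=1$.** We show that an $m$-admissible $a$ is $1$-admissible. By symmetry it suffices to treat the pair $(1,2)$. By linearity we may take $x_l=u^{e_l}$ for $l\ge3$, with $0\le e_l\le n$. There is a homogeneous polynomial $G(A,B)$, of degree $D=2n-k+\sum_le_l$, such that

$$
a\big[(y-u)^n,(u-z)^n,(u-z)^{e_3},\dots,(u-z)^{e_N}\big]=G(y-u,u-z).
$$

Apply $\partial_y^\mu\partial_z^\nu$ at $(y,z)=(1,0)$, with $0\le\mu,\nu<m$. In each resulting term on the left, the first argument is divisible by $(1-u)^{r+1}$ and the second by $u^{r+1}$. By (11),

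$$
\int_0^1(\partial_A^\mu\partial_B^\nu G)(1-u,u)\,u^\ell(1-u)^{n-\ell}\,du=0\qquad(0\le\mu,\nu<m,\ \ m\le\ell\le n-m). \tag{17}
$$

For $m=1$, these equations are exactly the ones we want. We show that the system (17) is the same for every $m\le n/2$.

Write

$$
G=\sum_{i=0}^D\gamma_i\frac{A^{D-i}B^i}{(D-i)!\,i!},\qquad (z)_j=z(z+1)\cdots(z+j-1).
$$

By the beta integral, (17) is equivalent to

$$
\sum_{i=0}^D\gamma_i\,W(i)=0,\qquad W(i)=(i-\nu+1)_\ell\,(D-i-\mu+1)_{n-\ell}. \tag{18}
$$

The terms with $i<\nu$ or $i>D-\mu$, which are removed by differentiation, may be included because $W$ vanishes there. We compute the span of the $W$ as polynomials in $i$.

Fix $\ell$. The $m$ polynomials $(i-\nu+1)_\ell$ have degree $\ell$ and share the factor $(i+1)_{\ell-m+1}$. They are independent, because the $\nu$-th one vanishes at $i=0,\dots,\nu-1$ and not at $i=\nu$. Hence they span $(i+1)_{\ell-m+1}P_{m-1}$. The same argument applies to the second factor of $W$. For this $\ell$, the $W$ therefore span

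$$
(i+1)(D-i+1)\cdot(i+2)_{\ell-m}\,(D-i+2)_{n-m-\ell}\cdot P_{2m-2}.
$$

As $\ell$ runs from $m$ to $n-m$, the polynomials $(i+2)_{\ell-m}(D-i+2)_{n-m-\ell}$ form a basis of $P_{n-2m}$. Indeed, their values at $i=-2,-3,\dots,-2-(n-2m)$ form a triangular matrix with nonzero diagonal.

The total span is thus $(i+1)(D-i+1)P_{n-2}$, which does not depend on $m$. From now on $m=1$, and the test polynomials are $u(1-u)P_{n-2}$.

**Step 2: Monomials in two variables.** Let $w_1=(1-u)^n$ and $w_2=u^n$. For $i,j\le n$, the monomial $\xi_1^i\xi_2^j$ sends $(w_1,w_2)$ to a nonzero multiple of $(1-u)^{n-i}u^{n-j}$. For fixed $i+j$, these polynomials are linearly independent.

Put $a_0=a(\xi_1,\xi_2,0,\dots,0)$, and take $x_l=1$ for $l\ge3$ in (11). Then $a_0[w_1,w_2]$ has degree at most $n-1$ and is orthogonal to $P_{n-2}$ for the weight $u(1-u)$. Such polynomials form a one-dimensional space. By the independence just noted, $a_0$ is a multiple of $\tau(\xi_1,\xi_2,0,\dots,0)$.

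The same holds for every pair. So there are constants $\kappa_{ij}=\kappa_{ji}$ such that $a$ agrees with $\kappa_{ij}\tau$ when all variables other than $\xi_i,\xi_j$ vanish. This settles the case $N=2$.

**Step 3: The constants are equal.** Let $N\ge3$. It suffices to show that $\kappa:=\kappa_{13}-\kappa_{23}$ is zero, since the labels are arbitrary. Setting $\xi_l=0$ for $l\ge4$ preserves admissibility, so assume $N=3$. The polynomial

$$
\tilde a=a(\xi_1,\xi_2,\xi_3)-a(\xi_2,\xi_1,\xi_3)=\sum_j\tilde a_j(\xi_1,\xi_2)\,\xi_3^j
$$

is admissible, and $\tilde a_0=0$. By Step 2, the coefficients of $\xi_1^n\xi_3$ and $\xi_1^{n-1}\xi_3^2$ in $\tilde a$ are $k\kappa$ and $\binom k2\kappa$.

For this step, change variables to $s=2u-1\in[-1,1]$. By homogeneity this only rescales the operator. Put

$$
G_j=\tilde a_j\big[(1-s)^n,(1+s)^n\big]\qquad(j=1,2).
$$

Then $\deg G_j\le n-1+j$, and antisymmetry gives $G_j(-s)=(-1)^{n-j}G_j(s)$. Since $(1-s)^n$ has a zero of order $n$ at $s=1$,

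$$
G_1(1)=k\kappa\,\omega,\qquad G_2(1)=0,\qquad G_2'(1)=\tbinom k2\kappa\,\omega=\tfrac n2\,G_1(1), \tag{19}
$$

where $\omega=(-2)^nn!$.

Now take $x_3=s$ and $x_3=s^2/2$ in (11). This shows that $G_1$ and $H=sG_1+G_2$ are orthogonal to $P_{n-2}$ for the weight $1-s^2$. By parity, $\deg G_1\le n-1$ and $\deg H\le n$, and $H$ is also orthogonal to $s^{n-1}$.

The orthogonal polynomials for this weight are the derivatives of the Legendre polynomials $\mathrm{Le}_j$. Hence $G_1$ is a multiple of $\mathrm{Le}_n'$ and $H$ is a multiple of $\mathrm{Le}_{n+1}'$. Differentiating Legendre's equation at $s=1$ gives

$$
\mathrm{Le}_j''(1)=\chi_j\,\mathrm{Le}_j'(1),\qquad \chi_j=\frac{(j-1)(j+2)}4.
$$

Using $H(1)=G_1(1)$, we find

$$
G_2'(1)=H'(1)-G_1(1)-G_1'(1)=(\chi_{n+1}-1-\chi_n)\,G_1(1)=\tfrac{n-1}2\,G_1(1).
$$

Comparison with (19) gives $G_1(1)=0$, and so $\kappa=0$.

**Step 4: The remaining monomials.** After subtracting a multiple of $\tau$, we may assume that every monomial of $a$ involves at least three variables. Suppose that $a\ne0$.

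Choose a monomial $\xi^\alpha$ of $a$ and two indices for which the sum of the two exponents is as large as possible. Call these indices $1$ and $2$. Put $\beta=(\alpha_3,\dots,\alpha_N)$ and $j=|\beta|\ge1$. Let $a_\beta(\xi_1,\xi_2)\ne0$ be the coefficient of $\xi_3^{\alpha_3}\cdots\xi_N^{\alpha_N}$ in $a$.

By maximality, every monomial of $a$ has degree at least $j$ in $\xi_3,\dots,\xi_N$. Taking $x_l=u^{\alpha_l}$ for $l\ge3$ therefore gives

$$
a[w_1,w_2,x_3,\dots,x_N]=\beta!\;a_\beta[w_1,w_2].
$$

Every monomial of $a_\beta$ contains both $\xi_1$ and $\xi_2$. Otherwise, replacing the missing index by some $l\ge3$ with $\alpha_l>0$ would give a larger sum. Both exponents are thus at most $k-j-1=n-j$, and

$$
a_\beta[w_1,w_2]=\big(u(1-u)\big)^j\,h(u),\qquad \deg h\le n-1-j\le n-2.
$$

By the independence in Step 2, $h\ne0$. Testing (11) with $q=u(1-u)h$ gives

$$
\int_0^1\big(u(1-u)\big)^{j+1}h^2\,du=0,
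$$

a contradiction. ∎

### A.3. Proof of Theorem 6.3 (number of weights)

Existence follows from (16). For minimality and uniqueness, Theorem 6.1 reduces the problem to finding the associative algebras $\mathcal B$ whose commutator Lie algebra is $\mathfrak{so}(3)\oplus\mathbb R^w$ or $\mathfrak{se}(3)\oplus\mathbb R^w$.

By Wedderburn's principal theorem [15], $\mathcal B=\mathcal S\oplus\mathcal N$, with $\mathcal S$ a semisimple subalgebra and $\mathcal N$ a nilpotent ideal. The commutator algebra $[\mathcal S,\mathcal S]$ is a Levi subalgebra, so it is $\mathfrak{so}(3)$. The simple real algebras are the matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. It follows that $\mathcal S=\mathbb H\oplus\mathcal C$ with $\mathcal C$ commutative.

For rotations this gives $3+w\ge4$, with equality only for $\mathcal B=\mathbb H$.

For rigid motions, $\mathfrak{so}(3)$ acts nontrivially on the solvable radical $\mathbb R\oplus\mathcal C\oplus\mathcal N$, and hence on $\mathcal N$. Let $e$ be the unit of $\mathbb H$. Then $e\mathcal N$ or $\mathcal Ne$ is a nonzero vector space over $\mathbb H$. Therefore $\dim\mathcal N\ge4$ and $6+w\ge8$.

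If $w=2$, then $\mathcal C=0$ and $\dim\mathcal N=4$. On each side, $e$ acts on $\mathcal N$ as the identity or as zero. If it acted as the identity on only one side, $\mathcal N$ would be an irreducible $\mathfrak{so}(3)$-module of dimension four. No such module occurs in $\mathfrak{se}(3)\oplus\mathbb R^2$.

Thus $\mathcal N$ is a four-dimensional unital module over $\mathbb H\otimes\mathbb H^{\mathrm{op}}\cong\mathbb R^{4\times4}$. It is therefore the simple bimodule $\mathbb H$. Since $\mathcal N$ is nilpotent, $\mathcal N^2$ is a proper submodule, and so it is zero. Hence $\mathcal B\cong\mathbb D$.

Finally, two isomorphic compatible products on a Lie algebra differ by one of its automorphisms. The one-to-one correspondence in Theorem 6.1 completes the proof. ∎
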